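\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\dom}{\trianglerighteq}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}\quad}

\title{Condorcet-Consistent Budgeting with Additive Utilities:\\
A Sharp Computational Threshold for Pareto Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

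\begin{document}
\maketitle

\begin{abstract}
A budget adopted by vote should meet two demands. It should be the Condorcet winner among the feasible budgets whenever there is one, and no feasible budget should be much better for every voter. We determine how far a fast algorithm can meet both when voters have nonnegative additive utilities. The answer is the constant $\kappa=1/(1-\ln 2)\approx 3.26$.

For every fixed $\alpha>\kappa$ we give a deterministic algorithm, polynomial in the input size and in the numerical value of the budget limit, that returns a budget in the Smith set which cannot be improved by a factor of more than $\alpha$ for all voters. For every $1\le\alpha<\kappa$, no polynomial-time Condorcet-consistent algorithm has this guarantee unless $\mathrm{P}=\mathrm{NP}$, even if all items have unit cost. In particular, Condorcet consistency and Pareto efficiency, each of which is easy to achieve in multiwinner elections with additive utilities, are NP-hard to achieve together.
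\end{abstract}

\section{Introduction}

An assembly that votes on a budget chooses among exponentially many alternatives and can compare only a few of them. Two complaints about the result would be hard to answer. One is that some other budget would have won a majority vote against every rival. The other is that the same money could have served every member several times better.

Shapiro and Talmon~\cite{st} took up the first complaint. They applied the Condorcet principle to entire budgets and gave a polynomial-time algorithm, SBA, that selects a budget from the Smith set, and thus selects the Condorcet winner if there is one. Their result leaves two matters open:
(1) Voters rank items, and a voter is taken to prefer one budget to another only if each item she gains is ranked above each item she loses. On a real trade-off she is treated as having no opinion, so SBA can miss the budget that the voters would elect.
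(2) Membership in the Smith set does not answer the second complaint.

We address both matters in the standard model of additive utilities, where every voter can compare any two budgets. Call a budget \emph{$\alpha$-efficient} if no feasible budget gives every voter at least $\alpha$ times as much utility, and some voter more than that; for $\alpha=1$ this is Pareto efficiency. The Smith set always contains a Pareto-efficient budget, so any conflict between the two demands is computational. We locate the conflict at
\[
\kappa=\frac{1}{1-\ln 2}=3.2588\ldots
\]
For every fixed $\alpha>\kappa$, an $\alpha$-efficient budget in the Smith set can be computed in time polynomial in the input size and the budget limit (Theorem~\ref{thm:alg}). Dependence on the value of the limit is to be expected, as the problem with one voter is Knapsack. For every $1\le\alpha<\kappa$, it is NP-hard to be both Condorcet-consistent and $\alpha$-efficient, even with unit costs (Theorem~\ref{thm:hard}). Indeed, it is NP-hard to tell whether a given budget beats every rival by an absolute majority, or some rival more than triples the utility of every voter.

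The algorithm rests on two observations. First, if each maximization in the Knapsack dynamic program is replaced by a majority vote, then the program ends in the Smith set, although majority is not transitive. Second, if some budget improves on the current one by a fixed factor above $\kappa$ for everyone, then rounding a linear program finds a budget that a majority prefers and that has much higher total utility. The hardness proof realizes the worst case of this rounding.

We begin with a basic model of distinct items. We then extend the algorithm to explicitly listed quantities with arbitrary costs and utilities. Finally we extend its Smith guarantee, though not its efficiency guarantee, to hierarchies in which each section has its own limit.

\subsection{Related Work}

Our model differs from that of~\cite{st} in two ways:
(1) Votes are additive utility functions;
and (2) We ask for efficiency as well as Condorcet consistency.
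Rankings can be converted to utilities so that our Smith guarantee implies theirs (Remark~\ref{rem:rank}). Unlike our algorithm, SBA is polynomial even when costs are written in binary.

Condorcet committees go back to Fishburn~\cite{fishburn}. Deciding whether a Condorcet winner exists is hard for committees~\cite{darmann}, multiple referenda~\cite{bcw}, and matchings~\cite{bd}, and so is testing a committee for Pareto efficiency~\cite{am}. Such results do not rule out fast algorithms having these properties, since an algorithm need not know whether its output is a Condorcet winner. For unconstrained binary issues and separable preferences, issue-by-issue majority finds the Condorcet winner if there is one~\cite{kadane} (see also~\cite{lx}). Our Lemma~\ref{lem:table} carries the idea behind this result over to a budget constraint; dynamic programming with general preference relations is studied in~\cite{ps}. Issue-by-issue rules are known to violate Pareto efficiency~\cite{oss,bk}, whereas our impossibility concerns all polynomial-time rules.

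The closest results in spirit concern proportionality with approval votes. Dong~\cite{dong} showed that justified representation and Pareto efficiency are NP-hard to satisfy together, and Peters et al.~\cite{pvy} combine representation with approximate efficiency. We are not aware of an earlier bound, in either direction, on the efficiency factor attainable by fast Condorcet-consistent algorithms for additive utilities.

Our rounding uses partial enumeration~\cite{sahni} and conditional expectations~\cite{raghavan}. Rounding a fractional committee so as to satisfy a constant fraction of the voters also appears in work on the core~\cite{msww}. Our reduction builds on Feige's reduction for maximum coverage~\cite{feige} and its descendants~\cite{dmms,bff}, and on the device of hiding a question among random ones~\cite{fk,moshkovitz}. Those coverage results concern concave objectives. A voter's decision is a threshold function, so a rival budget might gain by spreading its items unevenly. We prevent this by letting voters sample at many scales.

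\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\ldots,k\}$. Let $\dom$ be a complete and reflexive relation, not necessarily transitive, on a finite set $\FF$. A \emph{path in $\FF$} from $B$ to $B'$ is a sequence $B=B_0\dom B_1\dom\cdots\dom B_k=B'$ of members of $\FF$, with $k\ge0$.

\begin{definition}
The \emph{Smith set} of $\FF$ consists of the members that have a path in $\FF$ to every member of $\FF$.
\end{definition}

If $B$ is in the Smith set, $R\in\FF$, and $R\dom B$, then $R$ is in the Smith set too. To \emph{run an elimination} on a list, hold its first entry and scan the others, replacing the held entry $B$ by the scanned entry $R$ unless $B\dom R$. By induction, the survivor has a path within the list to every entry.

A \emph{Label Cover} instance consists of a biregular bipartite graph $(X,Y,E)$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. A labeling $\psi$ maps $X$ to $\Sigma$ and $Y$ to $\Gamma$. It \emph{satisfies} $e=(x,y)$ if $\pi_e(\psi(x))=\psi(y)$. We use the following consequence of the PCP theorem and parallel repetition.

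\begin{fact}[\cite{almss,raz,feige}]\label{fact:lc}
For every $\delta>0$ there are alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish Label Cover instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a $\delta$ fraction of the edges.
\end{fact}

\section{The Basic Model}\label{sec:basic}

A \emph{proposal} is a set $\PP=\{b_1,\ldots,b_m\}$ of items with positive integer costs. A \emph{budget} is a set $B\subseteq\PP$. It is \emph{feasible} if $\cost(B)=\sum_{b\in B}\cost(b)$ is at most a given integer \emph{limit} $\ell$. Each voter $v$ in the \emph{profile} $\VV$ has a nonnegative integer utility $u_v(b)$ for each item, written in binary, and $u_v(B)=\sum_{b\in B}u_v(b)$. The \emph{welfare} of an item or a budget is given by $W=\sum_{v\in\VV}u_v$. With unit costs, this is a multiwinner election for a committee of size at most $\ell$.

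\subsection{Condorcet-winning and Efficient Budgets}

\begin{definition}[Dominance]
Voter $v$ \emph{prefers} $B$ to $B'$ if $u_v(B)>u_v(B')$. Budget $B$ \emph{dominates} $B'$ if more voters prefer $B$ to $B'$ than prefer $B'$ to $B$. We write $B\dom B'$ if $B'$ does not dominate $B$.
\end{definition}

\begin{definition}[Condorcet winner, Smith budget]
A \emph{Condorcet winner} is a feasible budget that dominates every other feasible budget. A \emph{Smith budget} is a member of the Smith set of the feasible budgets under $\dom$. An algorithm that outputs feasible budgets is \emph{Condorcet-consistent} if it outputs the Condorcet winner whenever there is one.
\end{definition}

No other budget has a path to a Condorcet winner, so an algorithm that outputs Smith budgets is Condorcet-consistent.

\begin{remark}\label{rem:rank}
Given rankings, let each voter value her $i$th item at $2^{m-i}$. If she prefers $B$ to $B'$ in the sense of~\cite{st}, then she also does in ours. Dominance in~\cite{st} requires this of more than half of the voters, so it implies dominance in our sense. Hence each of our paths is one of theirs, and each of our Smith budgets is one of theirs.
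\end{remark}

\begin{example}
Let items $a,b,c$ cost $2,1,1$, and let $\ell=2$. Three voters have the rankings $a\succ b\succ c$, $b\succ a\succ c$, and $c\succ a\succ b$, with utilities $4,2,1$ in order of rank. Item $a$ beats each other item, so SBA returns $\{a\}$. The Condorcet winner is $\{b,c\}$.
\end{example}

\begin{definition}[Efficiency]
Let $\alpha\ge1$. A budget $B^*$ \emph{$\alpha$-improves} $B$ if $u_v(B^*)\ge\alpha u_v(B)$ for all $v$, with strict inequality for some $v$. A feasible budget is \emph{$\alpha$-efficient} if no feasible budget $\alpha$-improves it.
\end{definition}

A Smith budget of largest welfare is $1$-efficient, since a feasible budget that $1$-improves it would be a Smith budget of larger welfare. Other Smith budgets can be arbitrarily inefficient, as a classical voting cycle shows.

\begin{example}\label{ex:cycle}
Take four items of unit cost, $\ell=1$, and the three rankings
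\[
b_2\succ b_1\succ b_4\succ b_3,\qquad b_3\succ b_2\succ b_1\succ b_4,\qquad b_1\succ b_4\succ b_3\succ b_2,
\]
with utilities $z^3,z^2,z,1$ in order of rank, for an integer $z>1$. Each $\{b_{j+1}\}$ dominates $\{b_j\}$, so $\{b_4\}$ is a Smith budget. Yet $\{b_1\}$ is $z$ times better for every voter.
\end{example}

\subsection{A Budgeting Algorithm}

We describe a Pareto--Smith budgeting algorithm (PSBA) with a parameter $\alpha>\kappa$. Its pseudo-code is Algorithm~\ref{alg:psba}, and it has two procedures.

The \textbf{Tabling procedure} fills a table $D$, whose entry $D[j,t]$ is a budget of cost at most $t$ made of the first $j$ items. Each entry is decided by at most one majority vote. In Example~\ref{ex:cycle} this procedure returns $\{b_4\}$, which is why a second one is needed.

\begin{definition}[Amendment]
An \emph{amendment} of $B$ is a feasible budget $R$ that dominates $B$ and has $W(R)\ge\frac32W(B)$.
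\end{definition}

The \textbf{Amending procedure} takes a feasible budget $B$ and either returns an amendment of $B$ or fails. It fails only if $B$ is $\alpha$-efficient. We construct it in Lemma~\ref{lem:amend}.

\begin{algorithm}[t]
\caption{Pareto--Smith budgeting (PSBA)}\label{alg:psba}
\begin{algorithmic}[1]
\Procedure{Tabling}{$\PP,\VV,\ell$}
\State $D[0,t]\gets\emptyset$ for $t=0,\ldots,\ell$
\For{$j=1,\ldots,m$ and $t=0,\ldots,\ell$}
  \State $D[j,t]\gets D[j-1,t]$
  \If{$\cost(b_j)\le t$}
    \State $R\gets D[j-1,t-\cost(b_j)]\cup\{b_j\}$
    \State \textbf{if} $R$ dominates $D[j,t]$ \textbf{then} $D[j,t]\gets R$
  \EndIf
\EndFor
\State \textbf{return} $D[m,\ell]$
\EndProcedure
\Statex
\Procedure{PSBA}{$\PP,\VV,\ell$}
\State $B\gets\textsc{Tabling}(\PP,\VV,\ell)$
\While{$\textsc{Amending}(B)$ returns a budget $R$}
  \State $B\gets R$
\EndWhile
\State \textbf{return} $B$
\EndProcedure
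\end{algorithmic}
\end{algorithm}

\subsection{PSBA is Condorcet-consistent and $\alpha$-efficient for $\alpha>\kappa$}

\begin{lemma}[Tabling reaches the Smith set]\label{lem:table}
The Tabling procedure returns a Smith budget after at most $m\ell$ majority votes.
\end{lemma}

\begin{proof}
Let $\FF(j,t)$ be the family of subsets of $\{b_1,\ldots,b_j\}$ of cost at most $t$. Clearly $D[j,t]\in\FF(j,t)$. We show by induction on $j$ that it has a path in $\FF(j,t)$ to every $B\in\FF(j,t)$. The case $j=0$ is trivial.

If $b_j\notin B$, then $D[j,t]\dom D[j-1,t]$, and the latter has a path to $B$ in $\FF(j-1,t)\subseteq\FF(j,t)$. If $b_j\in B$, let $t'=t-\cost(b_j)$, so that $D[j,t]\dom D[j-1,t']\cup\{b_j\}$. Take a path in $\FF(j-1,t')$ from $D[j-1,t']$ to $B\setminus\{b_j\}$ and add $b_j$ to each budget on it. This changes no voter's comparisons, and gives a path in $\FF(j,t)$ from $D[j-1,t']\cup\{b_j\}$ to $B$.
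\end{proof}

The constant $\kappa$ comes from the next lemma. For $K>1$, define
\[
g(z)=\begin{cases}z/K&\text{if }0\le z\le1,\\ 1&\text{if }z>1,\end{cases}
\qquad\qquad
\rho=\max\Big\{e^{-1+1/K},\ \frac{2}{1+K}\Big\}.
\]
If $K>\kappa$, then $1-1/K>\ln2$ and $K>3$, so $\rho<1/2$.

\begin{lemma}[Probability of not gaining]\label{lem:prob}
Let $\eta\ge0$, and let $Z_1,\ldots,Z_k$ be independent nonnegative random variables with $\sum_j\E\,g(Z_j)\ge1-\eta$. Then $\Pr[\sum_jZ_j\le1]\le e^{\eta}\rho$.
\end{lemma}

\begin{proof}
Let $A=\sum_j\Pr[Z_j>1]$ and $\lambda=\sum_j\E[Z_j\mathbf 1_{Z_j\le1}]$, so that $A+\lambda/K\ge1-\eta$. The sum is at most $1$ only if every $Z_j$ is at most $1$, an event of probability at most $e^{-A}$. We may assume that this event has positive probability. Conditioned on it, the $Z_j$ are independent and lie in $[0,1]$, and their sum has mean $\lambda'\ge\lambda$.

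Let $p$ be the conditional probability that the sum is at most $1$. If the partial sums first exceed $1$ at index $j$, then the first $j$ terms add up to at most $2$. The later terms are independent of this event and have total mean at most $\lambda'$. Hence $\lambda'\le p+(1-p)(2+\lambda')$, which gives $p\le2/(1+\lambda')$. Thus, without conditioning,
\[
\Pr\Big[\sum_jZ_j\le1\Big]\le e^{-A}\min\Big\{1,\frac2{1+\lambda}\Big\}.
\]
For $\lambda\le1$ the right side is at most $e^{\eta}e^{-1+1/K}$. For $\lambda\ge K$ it is at most $2/(1+K)$. For $1\le\lambda\le K$ it is at most $e^{\eta}e^{-1+\lambda/K}\cdot2/(1+\lambda)$. The logarithm of this expression is convex in $\lambda$, so its maximum is attained at $\lambda=1$ or $\lambda=K$, and equals $e^\eta\rho$.
\end{proof}

The critical case is $\lambda=1$. There, small terms bring the sum just up to $1$, and the outcome depends on rare large terms, all of which are missed with probability about $e^{-1+1/K}$. This probability is $1/2$ at $K=\kappa$.

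\begin{lemma}[Large improvements yield amendments]\label{lem:amend}
Fix $\alpha>\kappa$. There is a deterministic procedure that, given a feasible budget $B$, either returns an amendment of $B$ or fails, and fails only if $B$ is $\alpha$-efficient. It runs in polynomial time even if costs are written in binary.
\end{lemma}

\begin{proof}
By decreasing $\alpha$ we may assume it is rational. Fix a rational $K\in(\kappa,\alpha)$ and a rational $\eta\in(0,\frac14]$ such that
\begin{equation}\label{eq:eta}
e^\eta\rho+33\eta<\tfrac12,
\end{equation}
and let $h=\lceil\eta^{-3}\rceil$.

\mypara{Small budgets}
The procedure first tests all budgets of at most $h$ items, and returns an amendment if it finds one. A feasible budget $B^*$ that $\alpha$-improves $B$ is itself an amendment, so this step succeeds if there is such a $B^*$ with $|B^*|\le h$. It also succeeds if $W(B)=0$ and $B$ is not $\alpha$-efficient, as some single item is then an amendment. If $W(B)=0$ and the step finds nothing, the procedure fails. From now on $W(B)>0$.

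\mypara{The linear programs}
Let $\VV_+=\{v:u_v(B)>0\}$ and $M=\lceil m/(\alpha-K)\rceil$. For $v\in\VV_+$, let $\tilde u_v(b)$ be $u_v(b)/u_v(B)$ rounded down to a multiple of $1/M$, and extend $\tilde u_v$ additively. If $\tilde u_v(R)>1$, then $v$ prefers $R$ to $B$.

For each pair $H,H'$ of sets of $h$ items, let $c_0=\min_{b\in H}\cost(b)$ and $w_0=\min_{b\in H'}W(b)$, and look for $x\in[0,1]^{\PP}$ such that
\begin{align*}
&x_b=1 &&\text{for } b\in H\cup H',\\
&x_b=0 &&\text{for } b\notin H\text{ with }\cost(b)>c_0,\\
&x_b=0 &&\text{for } b\notin H'\text{ with }W(b)>w_0,\\
&\textstyle\sum_b\cost(b)x_b\le\ell,\quad\sum_bW(b)x_b\ge3W(B),\\
&\textstyle\sum_bg(\tilde u_v(b))\,x_b\ge1 &&\text{for } v\in\VV_+.
\end{align*}
The procedure fails if none of these at most $m^{2h}$ programs has a solution.

Suppose that a feasible $B^*$ with $|B^*|>h$ $\alpha$-improves $B$. Let $H$ consist of its $h$ most expensive items, and $H'$ of its $h$ items of largest welfare. Then the indicator vector of $B^*$ is a solution. Only the last constraint needs checking. We have $\tilde u_v(B^*)\ge\alpha-m/M\ge K$. So either some $b\in B^*$ has $\tilde u_v(b)>1$ and contributes $1$ by itself, or the left side equals $\tilde u_v(B^*)/K\ge1$. It remains to turn any solution $x$ of any of the programs into an amendment.

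\mypara{Rounding}
Let $R$ contain each item $b$ independently with probability $(1-\eta)x_b$. We estimate three quantities.

First, let $Q$ be the fraction of voters $v\in\VV_+$ with $\tilde u_v(R)\le1$. Lemma~\ref{lem:prob}, applied to the variables $\tilde u_v(b)\mathbf 1_{b\in R}$, gives $\E Q\le e^\eta\rho$.

Second, let $C=\sum_{b\in R}\min\{\cost(b),c_0\}$ and $C_x=\sum_b\min\{\cost(b),c_0\}x_b$. Then $C_x\ge hc_0>0$ and $\E C=(1-\eta)C_x$. As $C$ is a sum of independent variables in $[0,c_0]$, we have $\Var\,C\le c_0C_x\le\eta^3C_x^2$.

Third, let $W_x=\sum_bW(b)x_b>0$. Then $W_x\ge hw_0$ and $\E W(R)=(1-\eta)W_x$. The items of $H'$ contribute at most $\eta\sum_{b\in H'}W(b)^2\le\eta W_x^2$ to the variance of $W(R)$. The other items contribute at most $w_0W_x\le\eta W_x^2$. So $\Var\,W(R)\le2\eta W_x^2$.

By~\eqref{eq:eta}, the following random variable has expectation less than $1/2$:
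\[
\Psi=Q+\frac{(C-\E C)^2}{\eta^2C_x^2}+\frac{16\,(W(R)-\E W(R))^2}{W_x^2}.
\]
Consider a possible outcome $R$ with $\Psi<1/2$. Since $Q<1/2$, more than half of $\VV_+$ prefer $R$ to $B$. No voter outside $\VV_+$ prefers $B$ to $R$, so $R$ dominates $B$. The second term of $\Psi$ gives $C<C_x$. Every item with $x_b>0$ and cost above $c_0$ lies in $H$, so
\[
\cost(R)\le C+\sum_{b\in H}(\cost(b)-c_0)<C_x+\sum_{b\in H}(\cost(b)-c_0)=\sum_b\cost(b)x_b\le\ell.
\]
The third term gives $W(R)>(1-\eta-\frac14)W_x\ge\frac12W_x\ge\frac32W(B)$. Thus $R$ is an amendment.

\mypara{Derandomization}
Decide the items one at a time, each time taking a choice of positive probability that does not increase the conditional expectation of $\Psi$. This ends with $\Psi<1/2$. The conditional expectations can be computed exactly in polynomial time. The last two terms of $\Psi$ are quadratic polynomials in independent variables. For the first term, the probabilities that $\tilde u_v(R)$ equals $0,1/M,\ldots,1$ are found by dynamic programming over the items.
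\end{proof}

\begin{theorem}\label{thm:alg}
For every fixed $\alpha>\kappa$ and nonnegative additive utilities, PSBA returns an $\alpha$-efficient Smith budget in time polynomial in the input size and $\ell$. In particular, it is Condorcet-consistent.
\end{theorem}

\begin{proof}
The loop starts at a Smith budget by Lemma~\ref{lem:table}. An amendment is feasible and dominates its predecessor, so the loop stays in the Smith set. An amendment is preferred by some voter, so its welfare is at least $1$. Each further amendment multiplies the welfare by at least $3/2$, and the welfare never exceeds $W(\PP)$. Hence the loop ends after polynomially many rounds. By Lemma~\ref{lem:amend}, the final budget is $\alpha$-efficient.
\end{proof}

\begin{remark}
Unless $\mathrm{P}=\mathrm{NP}$, $\ell$ cannot be replaced by $\log\ell$, even for Condorcet consistency alone. Given a Knapsack instance with integer profits $p_j$, let a single voter value $b_j$ at $2^mp_j+2^{j-1}$. A Condorcet winner then exists and is an optimal knapsack.
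\end{remark}

\section{No Factor Below $\kappa$ is Achievable}\label{sec:hard}

We now show that the constant in Theorem~\ref{thm:alg} is optimal unless $\mathrm{P}=\mathrm{NP}$, already for multiwinner elections. We construct a budget $B^\circ$ worth $1$ to every voter. A labeling that satisfies a Label Cover instance yields a budget worth $K$ to every voter: some voters get one large payment, and the others get many small ones. If there is no good labeling, the payments behave independently, as in the critical case of Lemma~\ref{lem:prob}.

\subsection{The Construction}

Fix $\alpha\in[1,\kappa)$ and a rational $K\in(\alpha,\kappa)$. Since $0<1-1/K<\ln2$, we can choose a rational $a$ strictly between these two numbers, and then $\eta>0$, such that
\begin{equation}\label{eq:par}
\Delta:=1-K(1-a)(1+\eta)>0\qquad\text{and}\qquad e^{-a(1+\eta)}>\tfrac12 .
\end{equation}
Let $\Lambda$ be a large integer, depending only on $K,a,\eta$, to be fixed in Lemma~\ref{lem:no}. Set
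\[
N=\Lambda^2,\qquad q=\Lambda2^N,\qquad\delta=1/(\Lambda q^24^N).
\]
All of these are constants. Take a Label Cover instance from Fact~\ref{fact:lc} with this $\delta$.

\mypara{Items}
All items cost $1$, and $\ell=|X|^q$. There are $\ell$ \emph{old} items, each worth $1/\ell$ to every voter; they form the budget $B^\circ$. There is a \emph{new} item $(\bx,\bs)$ for each $\bx\in X^q$ and $\bs\in\Sigma^q$.

\begin{definition}[Probe]
A \emph{probe at $y\in Y$} consists of a uniform position $j\in[q]$, a uniform edge $e=(x,y)$ at $y$, and a tuple $\bx\in X^q$ whose $j$th coordinate is $x$ and whose other coordinates are uniform, all chosen independently. The probe \emph{projects} $\bs\in\Sigma^q$ to $\pi_e(\sigma_j)$.
\end{definition}

By biregularity, if $y$ is uniform in $Y$, then $e$ is uniform in $E$ and $\bx$ is uniform in $X^q$.

\mypara{Voters}
We describe a random voter.
\begin{enumerate}
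\item Choose a \emph{scale} $s$ uniformly from $\{2^1,\ldots,2^N\}$, and let $r=\Lambda s$. Note that $r$ divides $q$.
\item Choose $y\in Y$ uniformly, and $r$ independent probes at $y$. Denote their tuples by $\bx^1,\ldots,\bx^r$ and their projections by $\pi^1,\ldots,\pi^r$.
\item Independently for each $\gamma\in\Gamma$, choose $\xi(\gamma)\in\{0,\ldots,r\}$. The value $0$ has probability $1-a$, and each other value has probability $a/r$.
\end{enumerate}
Probe $i$ makes payments only to items of the form $(\bx^i,\bs)$. It makes a \emph{large payment} of $K$ to such an item if $\xi(\pi^i(\bs))=i$, a \emph{small payment} of $K/r$ if $\xi(\pi^i(\bs))=0$, and no payment otherwise. The voter's utility for a new item is the sum of the payments to it.

As $q$, $a$, and $\Gamma$ are fixed, the probabilities of all outcomes are multiples of $1/n$ for one polynomially bounded integer $n$. The profile has $n$ voters, divided among the outcomes in proportion to their probabilities. After multiplication by a common denominator, all utilities are polynomially bounded integers. The construction thus takes polynomial time.

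\subsection{Correctness of the Construction}

\begin{lemma}[A satisfying labeling helps everyone]\label{lem:yes}
If a labeling $\psi$ satisfies all edges, then some feasible budget is worth $K$ to every voter.
\end{lemma}

\begin{proof}
Take the $\ell$ items $(\bx,\psi(\bx))$, with $\psi$ applied to each coordinate. Each probe of a voter meets exactly one of these items, and projects its labels to $\psi(y)$. If $\xi(\psi(y))=0$, then all $r$ probes pay $K/r$. If $\xi(\psi(y))=i\ge1$, then probe $i$ pays $K$ and the others pay nothing.
\end{proof}

For the other direction, consider a feasible budget $B$ with $\theta\ell$ new items, where $0<\theta\le1$. Let
\[
L(\bx)=\{\bs:(\bx,\bs)\in B\},\qquad f(\bx)=|L(\bx)|/\theta,
\]
so that $f$ has mean $1$ on $X^q$. Whether a voter has the following property depends only on Steps 1 and~2.

\begin{definition}[Typical voter]
A voter is \emph{typical} for $B$ if
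(1) $f(\bx^i)\le s$ for all $i\in[r]$;
(2) $\sum_if(\bx^i)\le(1+\eta)r$;
and (3) the sets $\pi^i(L(\bx^i))$, $i\in[r]$, are pairwise disjoint.
\end{definition}

\begin{lemma}[Most voters are typical]\label{lem:typ}
Suppose that every labeling satisfies at most a $\delta$ fraction of the edges. Then a random voter is typical for $B$ with probability at least $1-(3+2\eta^{-2})/\Lambda$.
\end{lemma}

\begin{proof}
Let $f_s$ and $L_s$ agree with $f$ and $L$ wherever $f\le s$, and be $0$ and $\emptyset$ elsewhere. When (1) holds, we may use $f_s$ and $L_s$ in (2) and (3). So it suffices to bound the failure probabilities of (1) and of these truncated versions of (2) and (3).

\mypara{First condition}
Given the scale, each $\bx^i$ is uniform. The scales smaller than a number $z\ge0$ add up to at most $2z$. By a union bound, (1) fails with probability at most
\[
\frac1N\sum_s\Lambda s\Pr_{\bx}[f(\bx)>s]
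=\frac{\Lambda}{N}\,\E_{\bx}\sum_{s<f(\bx)}s
\le\frac{2\Lambda}{N}=\frac2\Lambda ,
\]
where the sums range over scales.

\mypara{Second condition}
Fix $s$ and let $F=\frac1r\sum_if_s(\bx^i)$. We have $\E F=\E f_s\le1$ and $\E f_s^2\le s$. Given $y$ the probes are independent, so $\E\,\Var(F\mid y)\le\E f_s^2/r\le1/\Lambda$.

For uniform $\bx$, let $\varphi_j(x)=\E[f_s(\bx)\mid x_j=x]-\E f_s$. The function $\bx\mapsto\varphi_j(x_j)$ is the orthogonal projection of $f_s$ onto the mean-zero functions of the $j$th coordinate. These $q$ subspaces are mutually orthogonal, so $\sum_j\E\varphi_j^2\le\E f_s^2\le s$. Now $\E[F\mid y]-\E F$ is the average of $\varphi_j(x)$ over positions $j$ and edges $(x,y)$ at $y$. By Jensen's inequality and biregularity,
\[
\Var\,\E[F\mid y]\le\frac1q\sum_j\E\varphi_j^2\le\frac sq\le\frac1\Lambda .
\]
Hence $\Var\,F\le2/\Lambda$, and Chebyshev's inequality gives $\Pr[F>1+\eta]\le2/(\eta^2\Lambda)$.

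\mypara{Third condition}
Fix $s$, and let $\beta$ be the probability that $\pi^1(L_s(\bx^1))$ and $\pi^2(L_s(\bx^2))$ intersect. We build a random labeling. To \emph{draw a label} for $x\in X$, choose a uniform position $j$, a uniform tuple $\bx$ with $x_j=x$, and a uniform $\bs\in L_s(\bx)$, and return $\sigma_j$. If the list is empty, return any label. Label each $x\in X$ by one draw. Label each $y\in Y$ by choosing a uniform edge $e'=(x',y)$, making a fresh draw for $x'$, and applying $\pi_{e'}$.

For a uniform edge $(x,y)$, the choices behind the labels of $x$ and $y$ form two independent probes at a uniform $y$. Each list $L_s(\bx)$ has at most $\theta s\le s$ members. So the edge is satisfied with probability at least $\beta/s^2$, and therefore $\beta\le s^2\delta$. By a union bound over pairs of probes, the truncated version of (3) fails with probability at most $r^2s^2\delta\le q^24^N\delta=1/\Lambda$.
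\end{proof}

\begin{lemma}[Without a good labeling, $B^\circ$ wins]\label{lem:no}
Let $\Lambda$ be large enough, and suppose that every labeling satisfies at most a $\delta$ fraction of the edges. Then for every feasible $B\ne B^\circ$, more than half of the voters prefer $B^\circ$ to $B$.
\end{lemma}

\begin{proof}
If $B$ has no new items, then it is a proper subset of $B^\circ$ and all voters prefer $B^\circ$. Otherwise $B$ has $\theta\ell>0$ new items, and its old items are worth at most $1-\theta$. A voter then prefers $B^\circ$ whenever the payments to the items of $B$ add up to less than $\theta$. Fix a typical outcome of Steps 1 and~2, so that only $\xi$ is random.

There is no large payment to $B$ exactly when $\xi(\gamma)\ne i$ for all $i$ and all $\gamma\in\pi^i(L(\bx^i))$. By (2) there are at most $(1+\eta)r$ such requirements, and by (3) they concern distinct labels $\gamma$. Since $(1-a/r)^r$ increases with $r$, they all hold with probability at least
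\[
(1-a/r)^{(1+\eta)r}\ge(1-a/\Lambda)^{(1+\eta)\Lambda}.
\]

Let $n_\gamma$ be the number of pairs $(i,\bs)$ with $\bs\in L(\bx^i)$ and $\pi^i(\bs)=\gamma$. By (1) and (3), $n_\gamma\le\theta s$. By (2), $\sum_\gamma n_\gamma\le\theta(1+\eta)r$. The small payments to $B$ add up to $U=\frac Kr\sum_\gamma n_\gamma\mathbf 1_{\xi(\gamma)=0}$, and so
\[
\E U\le\theta K(1-a)(1+\eta)=\theta(1-\Delta),\qquad
\Var\,U\le\frac{K^2}{r^2}\sum_\gamma n_\gamma^2\le\frac{\theta^2K^2(1+\eta)}{\Lambda}.
\]
Chebyshev's inequality gives $\Pr[U\ge\theta]\le K^2(1+\eta)/(\Delta^2\Lambda)$, a bound that does not depend on $\theta$.

Together with Lemma~\ref{lem:typ}, this shows that the fraction of voters who prefer $B^\circ$ to $B$ is at least
\[
\Big(1-\frac a\Lambda\Big)^{(1+\eta)\Lambda}-\frac{K^2(1+\eta)}{\Delta^2\Lambda}-\frac{3+2\eta^{-2}}{\Lambda}.
\]
As $\Lambda\to\infty$ this tends to $e^{-a(1+\eta)}$. By~\eqref{eq:par} we can fix $\Lambda$ so that it exceeds $1/2$.
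\end{proof}

\begin{theorem}\label{thm:hard}
Fix $\alpha\in[1,\kappa)$. Given unit-cost items, polynomially bounded additive utilities, and a feasible budget $B^\circ$, it is NP-hard to distinguish the following cases:
\begin{enumerate}
\item[(i)] Some feasible budget gives every voter $v$ more than $\alpha u_v(B^\circ)$.
\item[(ii)] Against every other feasible budget, more than half of the voters prefer $B^\circ$.
\end{enumerate}
Hence, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time Condorcet-consistent algorithm always returns an $\alpha$-efficient budget, even on such instances.
\end{theorem}

\begin{proof}
The first claim follows from Fact~\ref{fact:lc} and Lemmas~\ref{lem:yes} and~\ref{lem:no}, as $u_v(B^\circ)=1$ and $K>\alpha$. An algorithm with both properties returns $B^\circ$ in case (ii) and cannot return it in case (i), so it distinguishes the cases.
\end{proof}

With unit costs, the Tabling procedure is Condorcet-consistent and taking the items of largest welfare is Pareto-efficient, and both run in polynomial time. The case $\alpha=1$ of Theorem~\ref{thm:hard} shows that the two properties cannot be combined.

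\begin{corollary}
Unless $\mathrm{P}=\mathrm{NP}$, every polynomial-time Condorcet-consistent multiwinner rule for additive utilities sometimes returns a committee such that all voters prefer one and the same other committee.
\end{corollary}

\section{Quantitative Budgets}\label{sec:quant}

A budget often decides how much of something to buy, and neither cost nor utility need be linear in the amount.

\begin{definition}[Quantitative proposal]
In a \emph{quantitative proposal} the items are partitioned into \emph{groups}. A budget is feasible if it costs at most $\ell$ and contains at most one item from each group.
\end{definition}

\begin{example}
One group may contain the items ``one bus'', ``two buses'', and ``three buses'', with arbitrary costs and utilities. Another may contain ``a pool'', ``a road'', and ``a pool and a road'', which lets a voter treat the two projects as complements.
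\end{example}

The items of each group are listed explicitly, and utilities are additive across groups. The basic model is the case of singleton groups, so Theorem~\ref{thm:hard} applies here as well.

\begin{theorem}\label{thm:quant}
For quantitative proposals and every fixed $\alpha>\kappa$, an $\alpha$-efficient Smith budget can be computed in time polynomial in the input size and $\ell$.
\end{theorem}

\begin{proof}
In the Tabling procedure let $j$ index groups. Choose $D[j,t]$ by an elimination on $D[j-1,t]$ and the budgets $D[j-1,t-\cost(b)]\cup\{b\}$, for the items $b$ of group $j$ with cost at most $t$. The survivor has a path to each of these budgets, which is all that the proof of Lemma~\ref{lem:table} uses.

In Lemma~\ref{lem:amend} add the constraint $\sum_{b\in G}x_b\le1$ for each group $G$. Independently for each group, let $R$ take item $b\in G$ with probability $(1-\eta)x_b$, and no item with the remaining probability. Then $\tilde u_v(R)$, $C$, and $W(R)$ are sums of independent variables, one per group. The hypothesis of Lemma~\ref{lem:prob} still holds, and the terms of $C$ still lie in $[0,c_0]$. In a group containing an item $b\in H'$, all other items have value $0$ in $x$, so the group adds at most $\eta W(b)^2$ to the variance of $W(R)$. The other terms of $W(R)$ lie in $[0,w_0]$. All estimates therefore remain valid. We derandomize group by group and conclude as in Theorem~\ref{thm:alg}.
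\end{proof}

\section{Hierarchical Budgeting}\label{sec:hier}

In the hierarchical process of~\cite{st}, each section passes a ranking of its items to the level above. Shapiro and Talmon show by example that the Condorcet winner can be lost this way. It is not lost if each section passes up one budget for each amount it might receive.

\begin{definition}[Hierarchical proposal]
A \emph{hierarchical proposal} is a quantitative proposal whose groups are the leaves of a rooted binary tree. The nodes are called \emph{sections}. Each section $S$ has an integer limit $0\le\ell_S\le\ell$, and a feasible budget must also spend at most $\ell_S$ on the items under $S$.
\end{definition}

Trees of larger degree are made binary by adding sections with limit $\ell$. Section $S$ computes budgets $D[S,t]$ for $0\le t\le\ell_S$ as follows. If $S$ is a leaf, it runs an elimination on the empty budget and its single items of cost at most $t$. If $S$ has children $S_1$ and $S_2$, it runs an elimination on
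\[
D[S_1,t']\cup D[S_2,t-t'],\qquad t'=0,\ldots,t.
\]
For $\ell_S<t\le\ell$ it sets $D[S,t]=D[S,\ell_S]$. Each vote held by a section concerns only the items under that section.

\begin{theorem}\label{thm:hier}
For every hierarchical proposal, the entry $D[S,\ell]$ of the root $S$ is a Smith budget. It is computed in time polynomial in the input size and $\ell$.
\end{theorem}

\begin{proof}
Let $\FF(S,t)$ be the family of budgets of cost at most $t$ that use only items under $S$, take at most one item per group, and obey the limits of $S$ and its descendants. We show by induction that $D[S,t]$ is in the Smith set of $\FF(S,t)$. We may assume $t\le\ell_S$, since otherwise $\FF(S,t)=\FF(S,\ell_S)$. At a leaf, the elimination runs on all of $\FF(S,t)$.

At an inner section, all listed budgets lie in $\FF(S,t)$. Write $B\in\FF(S,t)$ as $B_1\cup B_2$ according to the two children, and let $t'=\cost(B_1)$. The survivor has a path to $D[S_1,t']\cup D[S_2,t-t']$. From there, follow a path from $D[S_1,t']$ to $B_1$ in $\FF(S_1,t')$, keeping the second part fixed. Then follow a path from $D[S_2,t-t']$ to $B_2$ in $\FF(S_2,t-t')$, keeping $B_1$ fixed. The fixed part affects no comparison, and every budget on the way lies in $\FF(S,t)$.

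An inner section holds $O(\ell^2)$ votes and a leaf holds $O(m\ell)$, which gives the time bound.
\end{proof}

If only the leaves and the root have binding limits, then the feasible budgets are those of a quantitative proposal. In that case amendments make the result $\alpha$-efficient for any fixed $\alpha>\kappa$, as in Theorem~\ref{thm:quant}. We do not prove an efficiency guarantee when intermediate sections have binding limits.

\section{Discussion}

For additive utilities, a Smith budget is as easy to tabulate as an optimal knapsack. It can also be made $\alpha$-efficient for every fixed $\alpha>1/(1-\ln2)$, in time polynomial in the input size and the limit. Unless $\mathrm{P}=\mathrm{NP}$, no factor below this constant is compatible with Condorcet consistency in such time. We close with one remark and some open questions.

\mypara{The Previous Budget}
PSBA can favor last year's budget, as proposed in~\cite{st}. If that budget is feasible and the output of the Tabling procedure does not dominate it, then it is a Smith budget, and the loop may start from it. Theorem~\ref{thm:alg} is unaffected, and a feasible previous budget that nothing dominates is retained.

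\mypara{At the Threshold}
Our theorems do not cover $\alpha=\kappa$. Also, the exponent in the running time of the Amending procedure is large and grows as $\alpha$ approaches $\kappa$. It would be useful to have a running time polynomial in $1/(\alpha-\kappa)$.

\mypara{Simpler Votes}
With unit costs and utilities in $\{0,1\}$ there is no conflict, since comparing single swaps shows that a Condorcet winner has maximum welfare. We do not know the threshold for approval votes with general costs, or for the utilities derived from rankings in Remark~\ref{rem:rank}. In both cases it is at most $\kappa$.

\mypara{Nested Limits and Complementarities}
Our rounding treats groups independently. Limits on intermediate sections, or complementarities between groups, would call for correlated choices, and the threshold may then be different.

\begin{thebibliography}{99}

\bibitem{st} E.~Shapiro and N.~Talmon, ``A participatory democratic budgeting algorithm,'' arXiv:1709.05839, 2017.

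\bibitem{fishburn} P.~C. Fishburn, ``Majority committees,'' \emph{Journal of Economic Theory}, vol.~25, no.~2, pp.~255--268, 1981.

\bibitem{darmann} A.~Darmann, ``How hard is it to tell which is a Condorcet committee?,'' \emph{Mathematical Social Sciences}, vol.~66, no.~3, pp.~282--292, 2013.

\bibitem{bcw} C.~Baharav, A.~Constantinescu, and R.~Wattenhofer, ``Condorcet winners and Anscombe's paradox under weighted binary voting,'' arXiv:2502.14639, 2025.

\bibitem{bd} N.~Boehmer and J.~Dierking, ``Single-winner voting on matchings,'' arXiv:2601.19653, 2026.

\bibitem{am} H.~Aziz and J.~Monnot, ``Computing and testing Pareto optimal committees,'' \emph{Autonomous Agents and Multi-Agent Systems}, vol.~34, article~24, 2020.

\bibitem{kadane} J.~B. Kadane, ``On division of the question,'' \emph{Public Choice}, vol.~13, pp.~47--54, 1972.

\bibitem{lx} J.~Lang and L.~Xia, ``Sequential composition of voting rules in multi-issue domains,'' \emph{Mathematical Social Sciences}, vol.~57, pp.~304--324, 2009.

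\bibitem{ps} P.~Perny and O.~Spanjaard, ``A preference-based approach to spanning trees and shortest paths problems,'' \emph{European Journal of Operational Research}, vol.~162, pp.~584--601, 2005.

\bibitem{oss} \.{I}.~\"Ozkal-Sanver and M.~R. Sanver, ``Ensuring Pareto optimality by referendum voting,'' \emph{Social Choice and Welfare}, vol.~27, pp.~211--219, 2006.

\bibitem{bk} J.-P. Beno\^{\i}t and L.~A. Kornhauser, ``Only a dictatorship is efficient,'' \emph{Games and Economic Behavior}, vol.~70, pp.~261--270, 2010.

\bibitem{dong} C.~Dong, ``Jointly satisfying Pareto optimality and justified representation is NP-hard in approval-based multiwinner voting,'' arXiv:2609.08357, 2026.

\bibitem{pvy} D.~Peters, R.~Vaish, and J.~Yadav, ``Finding representative and approximately efficient committees,'' arXiv:2609.07554, 2026.

\bibitem{sahni} S.~Sahni, ``Approximate algorithms for the 0/1 knapsack problem,'' \emph{Journal of the ACM}, vol.~22, pp.~115--124, 1975.

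\bibitem{raghavan} P.~Raghavan, ``Probabilistic construction of deterministic algorithms: Approximating packing integer programs,'' \emph{Journal of Computer and System Sciences}, vol.~37, pp.~130--143, 1988.

\bibitem{msww} K.~Munagala, Y.~Shen, K.~Wang, and Z.~Wang, ``Approximate core for committee selection via multilinear extension and market clearing,'' in \emph{Proceedings of SODA}, 2022.

\bibitem{feige} U.~Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{Journal of the ACM}, vol.~45, pp.~634--652, 1998.

\bibitem{dmms} S.~Dudycz, P.~Manurangsi, J.~Marcinkowski, and K.~Sornat, ``Tight approximation for proportional approval voting,'' in \emph{Proceedings of IJCAI}, 2020.

\bibitem{bff} S.~Barman, O.~Fawzi, and P.~Ferm\'e, ``Tight approximation guarantees for concave coverage problems,'' arXiv:2010.00970, 2020.

\bibitem{fk} U.~Feige and J.~Kilian, ``Two-prover protocols---low error at affordable rates,'' \emph{SIAM Journal on Computing}, vol.~30, pp.~324--346, 2000.

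\bibitem{moshkovitz} D.~Moshkovitz, ``Parallel repetition from fortification,'' in \emph{Proceedings of FOCS}, 2014.

\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{Journal of the ACM}, vol.~45, pp.~501--555, 1998.

\bibitem{raz} R.~Raz, ``A parallel repetition theorem,'' \emph{SIAM Journal on Computing}, vol.~27, pp.~763--803, 1998.

\end{thebibliography}

\end{document}
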